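# Can a student learn from every teacher as well as from a typical one? The minimax learning curve of the perceptron with independent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a student that receives $\alpha N$ noiseless examples from an arbitrary perceptron teacher. The $N$ inputs are independent, standardized and uniformly sub-Gaussian; uniform binary inputs are the main case. We prove that, as $N\to\infty$ at fixed $\alpha$, the smallest expected generalization error that can be guaranteed against all teachers converges to the Bayes learning curve of a typical teacher, which decays as $0.442/\alpha$. One polynomial-time student, told nothing about the teacher, reaches this curve to within any prescribed tolerance. It also obeys a sharper bound, in which the teacher's distance sensitivity rescales both axes of the curve. An on-line student with linear memory obeys the same bounds with the Kinouchi–Caticha curve in place of the Bayes curve.

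## I. Introduction

The perceptron is the model for which the statistical mechanics of learning gives its most precise answers [1]. Suppose that the teacher's synaptic vector is drawn uniformly from the $N$-sphere and that $\alpha N$ examples are available. The lowest generalization error is then given by the curve $e_{\rm Bayes}(\alpha)$ of Opper and Haussler [2], made rigorous by Barbier *et al.* [3]. The best modulated Hebbian on-line rule follows the curve $e_{\rm KC}(\alpha)$ of Kinouchi and Caticha [4]. Both calculations rest on the teacher's post-synaptic field being Gaussian.

With binary inputs this is true of typical teachers only. Neirotti [5] studied diluted teachers, which take the majority of $m$ bits. He found that each $m$ has its own optimal rule, and that the rule made for a harder teacher usually leaves a residual error when applied to an easier one. He later proposed a parallel strategy for specific teachers [6]. A general teacher can combine a few dominant inputs, acting on many different scales, with a large number of weak ones. It is therefore not evident that one student can serve all teachers, nor that the classical curves say anything about the hardest of them.

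In this article we settle both questions. The typical teacher turns out to be exactly the hardest, at every $\alpha$. The worst-case learning curve is the same for all independent, uniformly sub-Gaussian inputs, although the curves of individual teachers are not.

To our knowledge, this curve was previously known for binary inputs only up to constant factors, through distribution-free bounds such as [7]. Recent algorithms for arbitrary teachers on the hypercube [8,9] tolerate adversarial noise, but their sample bounds are polynomial rather than sharp. Universality theorems for learning, such as [10], assume asymptotically Gaussian fields and so exclude the teachers that cause the difficulty.

Several of our tools are borrowed. Splitting a threshold function into an influential head and a regular tail is standard for binary inputs [8,11–13]. The potential that attains the Bayes curve is due to Kinouchi and Caticha [14] (see also [15]), our replacement argument follows [10], and our lower bound is deduced from [3]. We add a reduction, at a cost of $o(N)$ examples, of every teacher to a Gaussian one with a known random threshold. We then prove that no distribution of thresholds can raise the learning curve.

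An input distribution is *admissible* if the entries of $\mathbf S\in\mathbb R^N$ are independent and
$$\mathbb E S_i=0,\qquad \mathbb E S_i^2=1,\qquad \mathbb E\, e^{S_i^2/K^2}\le 2,$$
with $K$ independent of $i$ and $N$. A *teacher* is any rule $\sigma(\mathbf S)=\operatorname{sgn}(\mathbf B\cdot\mathbf S+B_0)$, with $\operatorname{sgn}0=1$. Its *dilution* is the number of nonzero entries of $\mathbf B$. A *student* is any procedure that turns $\lfloor\alpha N\rfloor$ independent labelled examples into a classifier. We write $\bar e_g$ for the probability that this classifier errs on a new input, averaged over the examples.

As in [5], we use Franco's distance sensitivity [16] to measure hardness. Let $\mathbf S'$ be obtained by resampling each entry of $\mathbf S$ independently with probability $2p$, which flips a binary entry with probability $p$. Put $\mathfrak d_N(p)=\mathbb P[\sigma(\mathbf S)\ne\sigma(\mathbf S')]$. For the undiluted majority this tends to $\mathfrak d^{(\infty)}(p)=\arccos(1-2p)/\pi$. The *hardness* of a sequence of teachers is
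$$\kappa=\min\Big\{1,\ \liminf_{p\downarrow0}\ \limsup_{N\to\infty}\frac{\mathfrak d_N(p)}{\mathfrak d^{(\infty)}(p)}\Big\}.\tag{1}$$

Let $Z$ be a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. Define
$$\lambda(t)=\frac{\varphi(t)}{\Phi(t)},\qquad \psi(t)=\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)},\qquad t_{\theta,q}=\frac{\theta+\sqrt q\,Z}{\sqrt{1-q}},$$
$$I_\theta(q)=\mathbb E\,\psi(t_{\theta,q}),\qquad \mathcal E_\theta(q)=\mathbb E\,\Phi(-|t_{\theta,q}|).$$
A *profile* is a measure $\nu$ of mass at most one on the thresholds $\theta\in\mathbb R$. We write $I_\nu$, $\mathcal E_\nu$ and $\kappa_\nu$ for the integrals of $I_\theta$, $\mathcal E_\theta$ and $e^{-\theta^2/2}$ against $\nu$. Each profile has an off-line and an on-line curve:
$$e_\nu(\alpha)=\mathcal E_\nu(q),\qquad\text{where } q=\alpha I_\nu(q),\tag{2}$$
$$e^{\rm on}_\nu(\alpha)=\mathcal E_\nu(q(\alpha)),\qquad\text{where } \frac{dq}{d\alpha}=(1-q)I_\nu(q),\quad q(0)=0.\tag{3}$$
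For a unit mass at $\theta=0$ we have $\mathcal E_0(q)=\arccos(\sqrt q)/\pi$, and these curves are $e_{\rm Bayes}$ and $e_{\rm KC}$.

## II. Analytical results

**Theorem 1.** *For every $\alpha>0$ and every sequence of admissible input distributions,*
$$\lim_{N\to\infty}\ \inf_{\rm students}\ \sup_{\rm teachers}\ \bar e_g=e_{\rm Bayes}(\alpha).$$

The student that proves the upper bound also adapts to easier teachers. To describe some of them, take binary inputs and fix $\mathbf a=(a_0,\dots,a_k)$. Let $\mathcal T_N(\mathbf a)$ consist of the teachers
$$\operatorname{sgn}\Big(a_0+\sum_{j=1}^k a_jS_{i_j}+\mathbf u\cdot\mathbf S\Big),\qquad |\mathbf u|_\infty\le\frac1{\ln N},\quad \big||\mathbf u|-1\big|\le\frac1{\ln N},$$
where the positions $i_j$ are distinct and $\mathbf u$ vanishes on them. Let $\nu_{\mathbf a}$ be the law of $a_0+\sum_j a_jS_j$.

**Theorem 2.** *For all $\alpha,\varepsilon>0$ there is a student, using polynomially many arithmetic operations, with the following properties for every sequence of admissible distributions and teachers.*

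*(a) $\limsup\bar e_g\le\kappa\,e_{\rm Bayes}(\kappa\alpha)+\varepsilon\le e_{\rm Bayes}(\alpha)+\varepsilon$.*

*(b) If the dilution is $o(N)$, then $\limsup\bar e_g\le\varepsilon$.*

*(c) For binary inputs and teachers in $\mathcal T_N(\mathbf a)$, $\limsup\bar e_g\le e_{\nu_{\mathbf a}}(\alpha)+\varepsilon$. Conversely, every student has $\liminf\sup_{\mathcal T_N(\mathbf a)}\bar e_g\ge e_{\nu_{\mathbf a}}(\alpha)$, even if it is told $\mathbf a$ and the positions $i_j$.*

**Theorem 3.** *For every $\varepsilon>0$ there is an on-line student, storing $O(N)$ real numbers and using $O(N)$ operations per example, such that for every sequence of admissible distributions and teachers and every $\alpha>0$,*
$$\limsup\bar e_g\le\kappa\,e_{\rm KC}(\kappa\alpha)+\varepsilon\le e_{\rm KC}(\alpha)+\varepsilon.$$

Both students begin by inspecting the teacher. Fix a small $\zeta>0$ and put $\delta=(\ln N)^{-1/8}$. The inspection uses three batches of $\lceil\sqrt N\rceil$ examples.

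1. The *head* $H$ is the set of $i$ for which the average of $\sigma S_i$ over the first batch has modulus at least $\delta$. If $|H|>4/\delta^2$ the student gives up.
2. For each $i\in H$, the first $\lceil\ln N\rceil$ values of $S_i$ in the second batch divide the real line into points and open intervals. Products of these pieces are called *cells*.
3. From the third batch the student records the frequency of each cell and the fraction $\hat p$ of positive labels in it. An empty cell gets $\hat p=1/2$.

An input is *active* if its cell has $\zeta\le\hat p\le1-\zeta$. It then receives the threshold $\theta(\mathbf S)=\Phi^{-1}(\hat p)\in[-\Theta,\Theta]$, where $\Theta=\Phi^{-1}(1-\zeta)$. Let $\nu_N$ be the law of $\theta(\mathbf S)$ restricted to active inputs, and let $\hat\nu$ be its estimate from the cell frequencies.

The student answers $\operatorname{sgn}(2\hat p-1)$ on inactive inputs and $\operatorname{sgn}(\mathbf J\cdot\mathbf S+\theta(\mathbf S))$ on active ones. The vector $\mathbf J$ vanishes on $H$ and is learned from the active examples that follow. We write $\tilde{\mathbf S}$ for $\mathbf S$ with its head entries set to zero.

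The on-line student starts at $\mathbf J=0$. While $Q=|\mathbf J|^2<1$, it applies the rule of [4] with a shifted field:
$$\mathbf J\leftarrow\mathbf J+\frac FN\,\tilde{\mathbf S},\qquad F=\sigma\sqrt{1-Q}\ \lambda\Big(\frac{\sigma(\mathbf J\cdot\mathbf S+\theta)}{\sqrt{1-Q}}\Big).\tag{4}$$

The off-line student uses a large constant $M=M(\alpha,\zeta)$. Since $1+\lambda'(t)=\operatorname{Var}(Z\mid Z>-t)\in(0,1)$, the map $t\mapsto t+\lambda(t)$ increases from $0$ to $\infty$ while $\lambda$ decreases. Hence
$$V'(t+\lambda(t))=-\min\{\lambda(t),M\},\qquad V'=-M\ \text{on }(-\infty,0],\qquad V(\infty)=0$$
defines a convex, nonnegative, $M$-Lipschitz potential. The student solves $\hat q=\alpha I_{\hat\nu}(\hat q)$ and minimizes
$$G(\mathbf J)=\frac1N\sum_{\mu\ \rm active}V\Big(\frac{\sigma_\mu(\mathbf J\cdot\mathbf S_\mu+\theta_\mu)}{\sqrt{1-\hat q}}\Big)+\frac{|\mathbf J|^2}2\tag{5}$$
over $\mathcal C=\{\mathbf J:\ \mathbf J_H=0,\ |\mathbf J|\le1,\ |\mathbf J|_\infty\le\delta^{1/8}\}$. Accuracy $o(1)$ suffices in both steps, so bisection and projected subgradient descent run in polynomial time.

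A second candidate for $\mathbf J$ is needed only for Theorem 2(b). Average $\mathbf 1_{\rm active}\,\sigma\tilde{\mathbf S}$ over the $n$ training examples, soft-threshold each entry at $M/\sqrt n$, and divide by $2\int\varphi\,d\hat\nu$. The student chooses between the candidates on $\lceil\sqrt N\rceil$ reserved examples, losing $o(1)$ relative to the better one. Thus $n/N\to\alpha$.

Appendix B shows that the outcome of the inspection is *good*, in a sense defined there, with probability $1-o(1)$ uniformly over teachers. Call a sequence of distributions, teachers and good outcomes *convergent* if $\nu_N$ converges weakly to a profile $\nu$. By compactness, it is enough to bound the conditional expected error along convergent subsequences. The following lemmas are proved in the appendices.

**Lemma 1.** *Equation (2) has a unique solution. Both this solution and $e_\nu(\alpha)$ are continuous in $\nu$ for the vague topology. Moreover,*
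$$e_\nu(\alpha)\le\kappa_\nu\,e_{\rm Bayes}(\kappa_\nu\alpha),\qquad e_\nu^{\rm on}(\alpha)\le\kappa_\nu\,e_{\rm KC}(\kappa_\nu\alpha),$$
*and $\alpha\,e_{\rm Bayes}(\alpha)$ and $\alpha\,e_{\rm KC}(\alpha)$ are nondecreasing.*

**Lemma 2.** *Along a convergent sequence, inactive inputs contribute at most $\zeta+o(1)$ to the error. Suppose also that $\nu(\mathbb R)>\zeta$. Then $\kappa_\nu\le\kappa$, and the normalized restriction $\mathbf u$ of $\mathbf B$ to the complement of $H$ satisfies*
$$|\mathbf u|_\infty=O(\delta^{1/4}),\qquad \mathbb P\big[\mathbf S\text{ active},\ \sigma\ne\operatorname{sgn}(\mathbf u\cdot\mathbf S+\theta(\mathbf S))\big]\to0.$$

**Lemma 3.** *Along a convergent sequence with $\nu(\mathbb R)>\zeta$, the expected error contributed by active inputs is*

*(i) at most $e_\nu(\alpha)+\zeta+o(1)$ for the minimizer of (5);*

*(ii) at most $\zeta+o(1)$ for the second candidate, if the dilution is $o(N)$;*

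*(iii) equal to $e_\nu^{\rm on}(\alpha)+o(1)$ for the rule (4).*

**Lemma 4.** *Let the labels be $\operatorname{sgn}(\theta+\mathbf x\cdot\mathbf S/\sqrt d)$, where $\mathbf S\in\mathbb R^d$ is admissible, $d/N\to1$, and $\mathbf x$ is standard Gaussian. Let $\theta$ be observed and independent of $\mathbf S$, with a fixed, finitely supported law on $[-\infty,\infty]$ whose restriction to $\mathbb R$ is $\nu\ne0$. Then the least error of any student, averaged over $\mathbf x$, tends to $e_\nu(\alpha)$.*

*Proof of the theorems.* Consider a convergent sequence. If $\nu(\mathbb R)\le\zeta$, the total error is at most $2\zeta+o(1)$. Otherwise Lemmas 1–3 bound the limiting off-line error by
$$e_\nu(\alpha)+2\zeta\le\kappa_\nu e_{\rm Bayes}(\kappa_\nu\alpha)+2\zeta\le\kappa\,e_{\rm Bayes}(\kappa\alpha)+2\zeta\le e_{\rm Bayes}(\alpha)+2\zeta.$$
The same chain holds on-line. Taking $2\zeta\le\varepsilon$ proves Theorems 2(a) and 3, and Lemma 3(ii) gives Theorem 2(b).

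For a teacher in $\mathcal T_N(\mathbf a)$, each input $i_j$ with $a_j\ne0$ has a correlation with the label that is bounded away from zero, so it lies in $H$. Also $|\mathbf u_H|^2\le|H|/\ln^2N\to0$. By the central limit theorem and Appendix B, $\hat p-\Phi(a_0+\sum_ja_jS_{i_j})\to0$ in probability. Hence $\nu=\nu_{\mathbf a}$ on $(-\Theta,\Theta)$. Profiles form a vaguely compact set, so Lemma 1 shows that $|e_\nu(\alpha)-e_{\nu_{\mathbf a}}(\alpha)|\to0$ as $\zeta\to0$, uniformly in $\mathbf a$. This proves the upper bound in Theorem 2(c). The lower bound follows from Lemma 4, because $\mathbf u=\mathbf x/\sqrt d$ meets the conditions of $\mathcal T_N(\mathbf a)$ with probability tending to one.

Finally, Theorem 2(a) applied to a sequence of nearly worst teachers gives the upper bound in Theorem 1. Lemma 4 with $\theta=0$ gives the lower bound. ∎

## III. Numerical results

The values in this section are evaluations of the formulas, not simulations. By Theorem 1, learning every teacher to a fixed expected error $e<1/2$ requires $(\alpha+o(1))N$ examples, where $e_{\rm Bayes}(\alpha)=e$. To two significant figures:

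| $e$ | 0.25 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|
| $\alpha$ | 1.0 | 4.1 | 8.7 | 44 |

As $\alpha\to\infty$, the products $\alpha e_{\rm Bayes}$ and $\alpha e_{\rm KC}$ increase to approximately $0.442$ and $0.883$.

A teacher of fixed dilution $m$, as in [5], has $\mathfrak d_N(p)\le2mp$ and therefore $\kappa=0$. Both students learn it to within $\varepsilon$ at every $\alpha>0$ without being told $m$.

For an intermediate case, take binary inputs and the teachers $\operatorname{sgn}(N\sum_{i\le j}(S_i-1)+\mathbf u\cdot\mathbf S)$, with $\mathbf u$ as in $\mathcal T_N$. Their limiting sensitivity is $2^{-j}\mathfrak d^{(\infty)}(p)+O(p)$, so $\kappa=2^{-j}$. Lemma 4 with $\theta\in\{0,-\infty\}$ gives the lower bound $2^{-j}e_{\rm Bayes}(2^{-j}\alpha)$. The bound of Theorem 2(a) is thus exact for $\kappa=1,\frac12,\frac14,\dots$, at every $\alpha$.

## IV. Conclusions

The Bayes curve, derived as an average over teachers, is also the exact worst-case curve for admissible inputs. The part of a teacher's field that is not Gaussian depends on few inputs and can be learned from a vanishing fraction of the examples. It then acts as a known threshold, which by Lemma 1 never increases the error. The residual errors found in [5] can therefore be avoided for all teachers at once.

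Some condition on the tails is necessary. Let each input be $\pm\sqrt{N/c}$ with total probability $c/N$, and zero otherwise. With limiting probability at least $1-e^{-c}-\alpha c^2$, a new input is nonzero and shares no nonzero coordinate with any example. For Gaussian weights its label is then a fair coin. With $c=\ln(1/\alpha)$ the error is at least $\frac12-O(\alpha\ln^2\alpha)$. For small $\alpha$ this exceeds $e_{\rm Bayes}(\alpha)$, which lies below $\frac12$ by an amount of order $\sqrt\alpha$.

Our limits are taken at fixed $\alpha$ and without label noise. We have not determined the optimal curve for a dilution proportional to $N$. Theorem 3 is an upper bound, and we prove no lower bound for general on-line algorithms.

## Appendix A: Comparison with the typical teacher

We prove Lemma 1. For standard Gaussians $b,b'$ with correlation $\varrho$, Plackett's identity [17] gives
$$\mathbb P[b+\theta>0>b'+\theta]=\frac1{2\pi}\int_\varrho^1\frac{e^{-\theta^2/(1+x)}}{\sqrt{1-x^2}}\,dx.\tag{A1}$$
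Put $\chi(t)=e^{t^2/2}\psi(t)$. The case $\varrho=0$ yields
$$\frac1{\chi(t)}=\int_0^{\pi/2}\exp\Big(-\frac{t^2}2\tan^2\frac x2\Big)dx.$$
Thus $\chi$ is even and increases with $|t|$.

Let $a(t)$ be the mean of $\tan^2(x/2)$ under the normalized integrand. It decreases with $|t|$ from $a=4/\pi-1<1/3$, and $(\ln\chi)'=t\,a(t)$. Hence $t\chi'\le at^2\chi$ and $(\ln\chi)''\le a$. For $t\ge0$, direct differentiation also gives
$$0\le(\ln\chi)'(t)\le\mathbb E[Z-t\mid Z>t]\le\sqrt{2/\pi}.$$
Consequently $\chi''\le(a+2/\pi)\chi\le\chi$.

Completing the square shows that, for any nonnegative function $f$,
$$\mathbb E\big[e^{-t_{\theta,q}^2/2}f(t_{\theta,q})\big]=e^{-\theta^2/2}\sqrt{1-q}\ \mathbb E f\big(\theta\sqrt{1-q}+\sqrt q\,Z\big).\tag{A2}$$
If $f$ is even and monotone in $|t|$, then $\mathbb Ef(x+\sqrt qZ)$ is monotone in $|x|$ in the same direction. We apply this to $\chi$, which increases, and to $e^{t^2/2}\Phi(-|t|)$, which decreases. The result is
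$$I_\nu(q)\ge\kappa_\nu I_0(q),\qquad \mathcal E_\nu(q)\le\kappa_\nu\mathcal E_0(q).\tag{A3}$$

In (A2) with $f=\chi$, the shift $|\theta|\sqrt{1-q}$ decreases with $q$. The growth of the variance contributes $\frac12\mathbb E\chi''\le\frac12\mathbb E\chi$ to the derivative of the expectation. Therefore
$$\frac{d}{dq}\ln I_\theta\le\frac12-\frac1{2(1-q)}\le0.$$
By (A2), $I_\theta(q)$ and $\mathcal E_\theta(q)$ extend continuously to $[-\infty,\infty]\times[0,1]$ and vanish at $\theta=\pm\infty$ and at $q=1$. Existence, uniqueness and continuity of the solution of (2) follow, as does continuity of $e_\nu$.

By the first inequality in (A3), the solution of (2) or (3) for $\nu$ at $\alpha$ is at least the solution for $\theta=0$ at $\kappa_\nu\alpha$. Since $\mathcal E_0$ decreases, the second inequality gives the two comparisons in the lemma.

It remains to prove monotonicity. Put $X(q)=\mathbb E\chi(t)$ with $t=\sqrt qZ$, so that $I_0=\sqrt{1-q}\,X$, and put $y=qX'/X$. Gaussian integration by parts gives
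$$2qX'=\mathbb E[t\chi']\le a\,\mathbb E[t^2\chi]=aq\,(X+2qX').$$
Hence $y\le a/(2-2a)<1/4$. Write $q=\cos^2\omega$, so that $\mathcal E_0=\omega/\pi$.

Off-line, $\alpha$ increases with $q$ and $\alpha\omega=q\omega/(X\sin\omega)$. Using $1/\omega-\cot\omega\le\tan(\omega/2)$, we find
$$q\frac{d}{dq}\ln(\alpha\omega)=1-y-\frac{\cot\omega}2\Big(\frac1\omega-\cot\omega\Big)\ge1-\frac14-\frac{\cos\omega}{2(1+\cos\omega)}>0.$$

On-line, $-d\alpha/d\omega=2\cos\omega/(X\sin^2\omega)$, whereas
$$-\frac d{d\omega}\frac{2\cot\omega}X=\frac{2(1-2y\sin^2\omega)}{X\sin^2\omega}\ge\frac{1+\cos^2\omega}{X\sin^2\omega}\ge-\frac{d\alpha}{d\omega}.$$
Both $\alpha$ and $\cot\omega$ vanish at $\omega=\pi/2$. It follows that $\alpha\le2\cot\omega/X\le-\omega\,d\alpha/d\omega$, which says that $\alpha\omega$ is nondecreasing in $\alpha$. ∎

## Appendix B: Inspection of the teacher

We prove Lemma 2. Constants may depend on $K$ and $\zeta$.

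*Good outcomes.* Put $c_i=\mathbb E[\sigma S_i]$. Bessel's inequality gives $\sum c_i^2\le1$. By sub-Gaussian concentration, all empirical correlations are within $\delta/2$ of the $c_i$ with probability $1-o(1)$. On this event
$$|H|\le4(\ln N)^{1/4},\qquad |c_i|\le2\delta\quad(i\notin H),\tag{B1}$$
and the number of cells is $D=N^{o(1)}$.

The function $p(\mathbf S_H)=\mathbb P[\sigma=1\mid\mathbf S_H]$ is monotone in each entry. Resample one entry within its piece. The oscillations of $p$ over the pieces sum to at most one, so the mean absolute change of $p$ is at most the largest mass of an open interval. That mass has expectation $O((\ln N)^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Resampling the head entries one at a time shows that $p$ differs from its cell average by $O((\ln N)^{-1/4})$ in mean.

The third batch estimates the cell averages and the cell probabilities with expected $L^1$ error $O(D^{1/2}N^{-1/4})$. Markov's inequality now gives a deterministic sequence tending to zero that, with probability $1-o(1)$, bounds both $\mathbb E_{\mathbf S}|\hat p-p|$ and the total variation of $\hat\nu-\nu_N$. An outcome is *good* if these bounds and (B1) hold. The claim about inactive inputs is immediate.

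*The tail is regular.* Suppose $\nu(\mathbb R)>\zeta$. For large $N$, the set $\mathcal A=\{\zeta/2\le p\le1-\zeta/2\}$ has probability at least $\zeta/2$. In particular $\mathbf B$ does not vanish outside $H$. We can therefore write $\sigma=\operatorname{sgn}(b+x)$, with $b=\mathbf u\cdot\mathbf S$ and $x=x(\mathbf S_H)$.

Put $\tau=\sqrt\delta$ and split $b=U+W$, where $U$ collects the terms with $|u_i|>\tau$. Monotonicity gives $\mathbb E[\sigma U\mid\mathbf S_H]\ge0$, and (B1) gives $\mathbb E[\sigma U]\le2\delta/\tau=2\tau$. Hence some head value in $\mathcal A$ has $\mathbb E[\sigma U\mid\mathbf S_H]=O(\tau)$. We condition on this value. Chebyshev's inequality gives $|x|\le\sqrt{2/\zeta}$.

If $x\le0$, then
$$\mathbb E[\sigma b]=2p\,\mathbb E[b\mid b\ge-x]\ge p\,\mathbb E|b|.$$
If $x>0$, the symmetric argument gives $\mathbb E[\sigma b]\ge(1-p)\mathbb E|b|$. Since $\mathbb E|b|\ge(\mathbb Eb^4)^{-1/2}$, the standard deviation $w$ of $W$ satisfies $w\ge\mathbb E[\sigma W]\ge c>0$ for large $N$.

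The Berry–Esseen theorem applied to $W$ now gives
$$\mathbb E[\sigma U]=2\,\mathbb E\Big[U\Big(\Phi\Big(\frac{U+x}w\Big)-\Phi\Big(\frac xw\Big)\Big)\Big]+O(\tau)\ \ge\ c'\,\mathbb E\frac{U^2}{1+|U|}-O(\tau).$$
By Cauchy–Schwarz and $\mathbb E|U|^3\le C\,\mathbb EU^2$, the last expectation is at least $c''\,\mathbb EU^2$. Thus $\mathbb EU^2=O(\tau)$, and $|\mathbf u|_\infty=O(\delta^{1/4})$.

A second use of the Berry–Esseen theorem gives $p=\Phi(x)+o(1)$ uniformly over head values. Hence $x-\theta(\mathbf S)\to0$ in probability on active inputs. The field $b$ is independent of the head and asymptotically Gaussian, so the claim about the labels follows.

*Distance sensitivity.* Write the orthogonal Hoeffding decomposition as $\sigma=\sum_A\sigma_A$. Then $\mathbb E[\sigma(\mathbf S)\sigma(\mathbf S')]=\sum_A(1-2p)^{|A|}\mathbb E\sigma_A^2$, where $p$ again denotes the noise rate. Exempting the head from resampling replaces $|A|$ by $|A\setminus H|$, and so can only lower the sensitivity. The fields $\mathbf u\cdot\mathbf S$ and $\mathbf u\cdot\mathbf S'$ converge to Gaussians with correlation $1-2p$. By (A1),
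$$\liminf_N\mathfrak d_N(p)\ge\mathfrak d^{(\infty)}(p)\int e^{-\theta^2/(2-2p)}\,d\nu(\theta)$$
along the convergent sequence. Letting $p\downarrow0$ and noting that $\kappa_\nu\le1$ gives $\kappa_\nu\le\kappa$. ∎

We record a consequence for later use. In the *Gaussian model*, an example is active with probability $\nu(\mathbb R)$, its threshold is distributed according to $\nu$, its entries outside $H$ are independent standard Gaussians, and $\sigma=\operatorname{sgn}(b+\theta)$.

**Gaussian substitution.** Fix $j$, and let $\mathbf J^1,\dots,\mathbf J^j$ vanish on $H$, with $|\mathbf J^l|\le1$ and $|\mathbf J^l|_\infty=o(1)$. Take a continuous function of polynomial growth of $(\sigma,\theta,b,\mathbf J^1\cdot\mathbf S,\dots,\mathbf J^j\cdot\mathbf S)$. Its integral over active inputs differs from that in the Gaussian model by $o(1)$, uniformly in the vectors.

Indeed, along any subsequence on which the overlaps converge, this follows from Lemma 2, Lindeberg's central limit theorem and the uniform sub-Gaussian tails of the fields. The function may also depend continuously on a parameter in a compact set. The same argument applies to the indicator of a classification error when $|\mathbf J|$ is bounded away from zero.

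## Appendix C: Off-line learning algorithm

We prove Lemma 3(i) and (ii). Let $q$ solve (2) and put $\gamma=\sqrt{1-q}$. By Lemma 1, $\hat q\to q$, and $q$ lies in a compact subset of $(0,1)$ that depends only on $\alpha$ and $\zeta$. The input matrix has expected operator norm $O(\sqrt N)$. Hence the Lipschitz constant of $G$ on the unit ball has bounded mean, and replacing $\hat q$ by $q$ changes $G$ uniformly by $o(1)$ in mean.

Write $\mathbf J=\rho\,\mathbf u+\mathbf w$ with $\mathbf w\perp\mathbf u$, and set
$$r=|\mathbf w|,\qquad r_*=\gamma\sqrt q,\qquad \Delta(\mathbf J)=(\rho-q)^2+(r-r_*)^2.$$

**1. Replacing the examples.** Let $\Gamma$ be either $G$ or $G-\Delta/2$. We claim that $\mathbb E\min_{\mathcal C}\Gamma$ changes by $o(1)$ on passing to the Gaussian model. For $\beta>1$ define
$$\mathcal F=-\frac1{\beta N}\ln\int_{\mathcal C}e^{-\beta N\Gamma(\mathbf J)}\frac{d\mathbf J}{\operatorname{vol}\mathcal C}.$$
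Shrinking $\mathcal C$ by the factor $1/\beta$ towards a minimizer gives
$$0\le\mathcal F-\min_{\mathcal C}\Gamma\le\frac{2\operatorname{Lip}(\Gamma)+\ln\beta}\beta.$$
It is therefore enough to compare $\mathbb E\mathcal F$ at fixed $\beta$.

Replace the examples one at a time. Let $\ell(\mathbf J)\ge0$ be the term that the current example contributes to the sum in (5), taken as zero if it is inactive. Its contribution to $\beta N\mathcal F$ is $-\ln\Xi$, where $\Xi=\langle e^{-\beta\ell}\rangle\in(0,1]$. The bracket is the Gibbs average on $\mathcal C$ defined by the other examples, and is independent of the current one.

The $j$th moment of $\Xi$ is an average over $j$ replicas in $\mathcal C$. By Gaussian substitution it changes by $o(1)$, uniformly over Gibbs measures. Polynomial approximation gives the same conclusion for $\mathbb E\ln\max\{\Xi,\eta\}$, for each fixed $\eta\in(0,1)$. Jensen's inequality gives $\mathbb E(\ln\Xi)^2\le\beta^2\mathbb E\langle\ell^2\rangle\le C$, so the truncation costs at most $C/\ln(1/\eta)$. Each of the $O(N)$ replacements thus changes $\mathbb E\mathcal F$ by $o(1/N)$, uniformly. This proves the claim.

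**2. Solving the Gaussian model.** Let $\mathsf Z$ be the standard Gaussian matrix formed by the tail components of the examples orthogonal to $\mathbf u$. It is independent of $(b_\mu,\theta_\mu,\sigma_\mu)$. We have $G=\Lambda_\rho(\mathsf Z\mathbf w)+(\rho^2+r^2)/2$, where
$$\Lambda_\rho(\mathbf y)=\frac1N\sum_{\mu\ \rm active}V\big(\sigma_\mu(\rho b_\mu+y_\mu+\theta_\mu)/\gamma\big).$$

We use the convex Gaussian min-max theorem [18]. For compact domains, a continuous function $\Psi$, and independent standard Gaussian vectors $\mathbf z,\mathbf g$, it compares
$$P_1=\min_{\mathbf w}\max_{\mathbf k}\,[\mathbf k\cdot\mathsf Z\mathbf w+\Psi],\qquad P_2=\min_{\mathbf w}\max_{\mathbf k}\,[\,|\mathbf w|\,\mathbf z\cdot\mathbf k+|\mathbf k|\,\mathbf g\cdot\mathbf w+\Psi].$$
It states that $\mathbb P[P_1<x]\le2\mathbb P[P_2\le x]$. If the domains are convex and $\Psi$ is convex-concave, then also $\mathbb P[P_1>x]\le2\mathbb P[P_2\ge x]$.

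Take $-\Psi(\mathbf k)$ to be the Legendre transform of $\Lambda_\rho$, which is continuous on its domain, a compact box. On the sphere $|\mathbf w|=r$, the minimum in $P_2$ is attained at $\mathbf w=-r\mathbf g/|\mathbf g|$. By the minimax theorem its value is
$$A(\rho,r)=\min\{\Lambda_\rho(r\mathbf z+\mathbf v'):\ |\mathbf v'|\le r|\mathbf g|\}.$$
Lower bounds in probability for $A$ therefore transfer to $\min_{|\mathbf w|=r}\Lambda_\rho(\mathsf Z\mathbf w)$. Upper bounds transfer to $\min_{|\mathbf w|\le r}\Lambda_\rho(\mathsf Z\mathbf w)$. Note that $|\mathbf g|^2/N\to1$.

For each example put
$$h=qb+r_*z,\qquad t=\sigma(h+\theta)/\gamma,\qquad v=\sigma\gamma\lambda(t),$$
with $v=0$ for inactive examples. The variable $h$ has variance $q$, and $b-h$ is independent of it with variance $\gamma^2$. On active examples, $v=\mathbb E[b-h\mid h,\theta,\sigma]$. Hence
$$\mathbb E[vh]=0,\qquad \mathbb E[vb]=\mathbb Ev^2=\gamma^2I_\nu(q).\tag{C1}$$
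Equation (2) and the law of large numbers give
$$\frac{|\mathbf v|^2}N\to r_*^2,\qquad\frac{\mathbf v\cdot\mathbf b}N\to r_*^2,\qquad\frac{\mathbf v\cdot\mathbf z}N\to-qr_*.$$
Also $\Lambda_q(r_*\mathbf z+\mathbf v)$ converges to a constant $\Lambda_*$. Put $G_*=\Lambda_*+(q^2+r_*^2)/2$.

Choosing $\mathbf v'=(1+o(1))\mathbf v$ gives $A(q,r_*)\le\Lambda_*+o(1)$. The minimum of $G$ over the unit ball is therefore at most $G_*+o(1)$. Its minimizer is unique, so by rotational invariance the direction of $\mathbf w$ is uniform. With probability tending to one it has $|\mathbf J|_\infty\le|\mathbf u|_\infty+O(\sqrt{\ln N/N})$, and so lies in $\mathcal C$. Thus, in probability,
$$\min_{\mathcal C}G\le G_*+o(1).\tag{C2}$$

For the lower bound we linearize each convex term at the field $h+v$. The argument of $V$ there is $t+\lambda(t)$, so the slope is $-\sigma\min\{\lambda(t),M\}/\gamma$. By Cauchy–Schwarz, replacing this slope by $-v/\gamma^2$ costs at most $\epsilon_M+o(1)$, where
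$$\epsilon_M=C\big(\mathbb E[\mathbf 1_{\rm active}(\lambda(t)-M)_+^2]\big)^{1/2}.$$
This tends to zero as $M\to\infty$, at a rate that depends only on $\alpha$ and $\zeta$. Since $\mathbf v\cdot\mathbf v'/N\le r_*r+o(1)$, we obtain for $\rho^2+r^2\le1$
$$\begin{aligned}A(\rho,r)&\ge\Lambda_*-\gamma^{-2}\big[r_*^2(\rho-q)-qr_*(r-r_*)+r_*r-r_*^2\big]-\epsilon_M-o(1)\\&=\Lambda_*-q(\rho-q)-r_*(r-r_*)-\epsilon_M-o(1).\end{aligned}$$
Add $(\rho^2+r^2)/2$ and apply the comparison on an arbitrarily fine finite grid of pairs $(\rho,r)$. The Lipschitz bound then gives, in probability,
$$\min_{\mathcal C}\,(G-\Delta/2)\ge G_*-\epsilon_M-o(1).\tag{C3}$$

**3. Returning to the true examples.** Both minima are bounded, because $G\ge0$ and $G(0)\le C$. So (C2) and (C3) hold in expectation, and by step 1 they hold in expectation for the true examples. The student's vector $\hat{\mathbf J}$ therefore satisfies
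$$\tfrac12\,\mathbb E\Delta(\hat{\mathbf J})\le\mathbb EG(\hat{\mathbf J})-\mathbb E\min_{\mathcal C}(G-\Delta/2)\le\epsilon_M+o(1).$$
By Gaussian substitution, a vector in $\mathcal C$ with $(\rho,r)$ near $(q,r_*)$ has error on active inputs equal to
$$\int\mathbb P\big[\operatorname{sgn}(b+\theta)\ne\operatorname{sgn}(\rho b+rz+\theta)\big]\,d\nu(\theta)+o(1).$$
The integral is continuous at $(q,r_*)$, uniformly over the profiles considered, and equals $\mathcal E_\nu(q)$ there. Markov's inequality proves (i) once $M=M(\alpha,\zeta)$ is large enough.

**4. The second candidate.** Put $\bar{\mathbf c}=\mathbb E[\mathbf 1_{\rm active}\,\sigma\tilde{\mathbf S}]$ and $\eta=2\int\varphi\,d\nu\ge2\zeta\varphi(\Theta)$. We have $|\bar{\mathbf c}|\le1$. Since $\mathbb E[\sigma S_i\mid\mathbf S_H]$ has constant sign, (B1) gives $|\bar{\mathbf c}|_\infty\le2\delta$. Gaussian substitution with $\mathbf J=\mathbf u$ and $\mathbf J=\bar{\mathbf c}$ yields $\mathbf u\cdot\bar{\mathbf c}\to\eta$ and $|\bar{\mathbf c}|^2\to\eta^2$. Hence $|\bar{\mathbf c}-\eta\mathbf u|\to0$. Soft thresholding is a contraction, so we may replace $\bar{\mathbf c}$ by $\eta\mathbf u$.

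The sampling errors satisfy $\mathbb E\xi_i^2\le1/n$ and $\mathbb E\xi_i^4\le(3+o(1))/n^2$. After thresholding, the $o(N)$ entries with $u_i\ne0$ contribute $o(1)$ to the mean squared error. Each remaining entry contributes at most $n\,\mathbb E\xi_i^4/M^2$. Thus
$$\mathbb E|\mathbf J-\mathbf u|^2\le\frac3{\alpha\eta^2M^2}+o(1).$$
For any $y>0$, the error on active inputs is at most $y+|\mathbf J-\mathbf u|^2/y^2+o(1)$. Taking $y=\zeta/2$ and $M$ large proves (ii). ∎

## Appendix D: On-line learning algorithm

We prove Lemma 3(iii). Stop the process when $Q$ first exceeds $Q_1=1-e^{-\alpha}/2$. Put $h=\mathbf J\cdot\mathbf S$ and $\rho=\mathbf J\cdot\mathbf u$, and take $F=0$ on inactive examples. Before stopping, $|F|\le C(1+|h|)$.

We first show that all entries of $\mathbf J$ stay small. For $i\notin H$, let $F^{(i)}$ be computed with $S_i$ set to zero in both the field and the label. Then $\mathbb E[F^{(i)}S_i]=0$. By the Berry–Esseen theorem, the label changes with probability $O(|\mathbf u|_\infty)$. Since $|\lambda'|\le1$,
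$$|\mathbb E[FS_i]|\le|J_i|+C|\mathbf u|_\infty^{1/2}.$$
By Burkholder's inequality, the maximum of the martingale part of $J_i$ has fourth moment $O(N^{-2})$. A union bound keeps all these martingales below $N^{-1/8}$ with probability $1-o(1)$. Gronwall's inequality then gives $|\mathbf J|_\infty=o(1)$ throughout.

The increments of $\rho$ and $Q$ have second moments $O(N^{-2})$. Their conditional means, multiplied by $N$, are
$$\mathbb E[Fb]\qquad\text{and}\qquad2\,\mathbb E[Fh]+\mathbb EF^2+o(1).$$
By Gaussian substitution we may evaluate them, up to $o(1)$, with $h=\rho b+\sqrt{Q-\rho^2}\,z$.

The resulting vector field is Lipschitz on $\{\rho^2\le Q\le Q_1\}$. Indeed, at fixed $b$ and $\theta$ the integrands are smooth in $h$ and $Q$, with derivatives of polynomial growth. Differentiating the average with respect to the variance $Q-\rho^2$ produces half of the second derivative in $h$.

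On the line $\rho=Q=q$, the amplitude $F$ is the variable $v$ of (C1), an identity that holds for every $q\in[0,1)$. Both drifts then equal $(1-q)I_\nu(q)$. The solution starting at the origin is therefore $\rho=Q=q(\alpha)$, with $q$ given by (3). Since $\mathbb Ev^2\le1-q$, we have $I_\nu\le1$ and $q(\alpha)\le1-e^{-\alpha}<Q_1$.

Doob's and Gronwall's inequalities show that the process stays within $o(1)$ of this solution in probability. In particular, it is not stopped with probability tending to one. As $q(\alpha)>0$, Gaussian substitution gives the error $\mathcal E_\nu(q(\alpha))+o(1)$. ∎

## Appendix E: Derivation of the lower bound

We prove Lemma 4 from the overlap theorem of Barbier *et al.* [3], in the following special case. The signal $\mathbf x$ is standard Gaussian. The input entries are independent, with mean zero, variance one and bounded third moments. Each output is a bounded integer-valued function of the field and of independent noise. This function is almost everywhere continuous in the field, and the output law depends nontrivially on the field. If the replica-symmetric potential has a unique maximizer $q$, then $|\mathbf x^1\cdot\mathbf x|/d\to q$ in probability, where $\mathbf x^1$ is drawn from the posterior.

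We take as output an integer that encodes the pair $(\sigma,\theta)$. Up to a constant, the potential is
$$f(q)=\frac{q+\ln(1-q)}2+\alpha\,\mathbb E\big[P_q\ln P_q+(1-P_q)\ln(1-P_q)\big],\qquad P_q=\Phi(t_{\theta,q}).$$
If $\sqrt qZ$ is realized as a Brownian motion at time $q$, then $P_q$ is a martingale. Itô's formula gives
$$f'(q)=\frac{\alpha I_\nu(q)-q}{2(1-q)}.$$
By Appendix A, the unique maximizer is the solution of (2).

Two posterior samples $\mathbf x^1,\mathbf x^2$ have the same joint law as $\mathbf x^1,\mathbf x$. The posterior is a standard Gaussian restricted to a convex set, so its covariance is at most the identity [19]. If $\bar{\mathbf x}$ is its mean, then $\mathbf x^1\cdot\mathbf x^2$ has conditional mean $|\bar{\mathbf x}|^2\ge0$ and conditional variance at most $d+2|\bar{\mathbf x}|^2$. The absolute value can therefore be dropped, and $\mathbf x^1\cdot\mathbf x^2/d\to q$.

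Each posterior sample is marginally standard Gaussian. Hence $|\mathbf x^l|^2/d\to1$ and $|\mathbf x^l|_\infty/\sqrt d\to0$. On a new input, the fields of any fixed number of samples converge to standard Gaussians with pairwise correlation $q$.

Let $\Pi$ be the posterior probability that the new label is positive. Its $j$th moment is the probability that $j$ posterior samples all give a positive label, and so converges to $\mathbb EP_q^j$. Thus $\Pi$ converges in law to $P_q$. The least possible error is
$$\mathbb E\min\{\Pi,1-\Pi\}\ \longrightarrow\ \mathbb E\min\{P_q,1-P_q\}=\mathcal E_\nu(q)=e_\nu(\alpha).\qquad∎$$
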